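\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Solving the Generalized Heron Problem for Boxes with Polylogarithmically Many Laplacian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chi and Lange apply majorization-minimization (MM) to the generalized Heron problem, which asks for the point of a convex set whose total distance to $k$ convex targets is least. Their algorithm is tied to the Euclidean norm and comes with no complexity bound. Cohen et al.\ later found a nearly linear time algorithm for Euclidean distances to single points. Here we treat arbitrary axis-parallel boxes, bounded or not, in every $\ell_p$ norm with $p$ finite. For fixed $p$, a nested MM algorithm reaches accuracy $\epsilon$ by solving a number of Laplacian linear systems that is polylogarithmic in the size of the input, the magnitude of the data, and $1/\epsilon$. The problem can therefore be solved with nearly linear work in polylogarithmic parallel time. The boxes may overlap, and the solution need not be unique. Conversely, Laplacian systems reduce to the Euclidean case of the problem. Along the way we prove the same bound for minimizing a Laplacian quadratic form plus an arbitrary separable convex function.
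\end{abstract}

\section{Introduction.}

Chi and Lange \cite{CL} study the following problem, posed by Mordukhovich et al.~\cite{MNS}. For closed convex sets $C_1,\ldots,C_k$ and $S$ in $\R^d$ and positive weights $\gamma_i$,
\begin{equation}\label{eq:heron}
\text{minimize } D(x):=\sum_{i=1}^k\gamma_i\,d_p(x,C_i)\ \text{ subject to } x\in S,
\end{equation}
where $d_p(x,C)=\inf\{\|x-y\|_p:y\in C\}$. They take $p=2$, and their leading example has five cubes as the targets $C_i$ and a ball as $S$.

Targets that are single points give the Fermat-Weber problem. Weiszfeld's iteration \cite{Weiszfeld} attacks it through a sequence of weighted least squares problems, but it can stall at a target \cite{Kuhn}. Chi and Lange extend the iteration to convex targets by the MM principle, and they remove its singularities by smoothing. Their article raises two natural questions. How many least squares problems does one really need? And can the approach be carried beyond the Euclidean norm, on which their majorization depends?

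General methods give polynomial answers to the first question. Accelerated smoothing takes a number of steps proportional to $1/\epsilon$ \cite{Nesterov}. Interior point methods depend logarithmically on $1/\epsilon$, but their iteration bounds grow like the square root of the problem size \cite{XY1,XY2}. Cohen et al.~\cite{CLMPS} broke this barrier for $p=2$, point targets, and $S=\R^d$, with a running time of $O(kd\log^3(k/\epsilon))$. Their argument rests on the fact that the Hessian then has at most one small eigenvalue. This fails for boxes, and it fails for points when $p>2$.

We study targets of the form
\[
C_i=\prod_{j=1}^d\,[a_{ij},b_{ij}],
\]
where an interval may be a point, a segment, a half-line, or the whole line. The input size $N$ is $d+k$ plus the number of finite endpoints. For $p=1$ the objective separates by coordinates, as Chi et al.~\cite{CZL} observe. For other $p$, a standard reformulation turns it into a sum of convex functions of two variables. Recent algorithms for problems of that kind, with $m$ terms and $n$ variables, take time $\widetilde O(m+n^{3/2})$ in the linear case \cite{JKLS} and $\widetilde O(m+n\sqrt m)$ for convex generalized flows \cite{TwoSparse}. On sparse instances these bounds are of order $N^{3/2}$. Moreover, the two-variable class contains bipartite matching, for which we know of no algorithm that has both nearly linear work and polylogarithmic depth (parallel time).

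We show that the Heron problem for boxes does have such an algorithm. If the data are bounded by $U$, then
\[
\bigl(p\log(NU/\epsilon)\bigr)^{O(1)}
\]
Laplacian linear systems, each with $O(N)$ nonzero entries, suffice to find an $\epsilon$-optimal point (Theorem~\ref{thm:main}). The reduction is deterministic and treats the linear solver as a black box. To our knowledge the bound is new even for Euclidean distances to boxes, and even for $\ell_p$ distances to points when $p>2$. The main idea is to make the iterates approach the solution from one side in every coordinate. A one-sided approach lets us confine all distances to narrow ranges, where quadratic majorization is accurate, without giving up a linear rate.

One intermediate result has independent interest. Theorem~\ref{thm:sep} minimizes a Laplacian quadratic form plus any separable convex function over a box, again with polylogarithmically many Laplacian systems. The closest earlier work is by Chen, Peng, and Wang \cite{CPW}, who minimize a Laplacian quadratic over the nonnegative orthant in nearly linear sequential time by recursive graph elimination. The convex flow algorithm of \cite{CKLPPS} handles more general costs in sequential time $m^{1+o(1)}$. Our proof builds on the box-constrained Newton method of \cite{ALOW,CMTV}.

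Sections 2 and 3 collect what we need about MM algorithms, Laplacians, and submodularity. Section 4 states the theorem and derives the algorithm, and Section 5 works through examples, including the converse reduction. The convergence proofs come last.

\section{The MM Principle.}

To minimize $F$, an MM algorithm \cite{LHY} builds a surrogate $G\ge F$ around the current point $v$, called the anchor, and moves to the minimizer of $G$. We allow the surrogate to be defined on only part of the domain. Let $F^*$ be the minimum value of $F$. All our rates come from estimates of the form
\begin{equation}\label{eq:progress}
\min G\le(1-\theta)F(v)+\theta F^*.
\end{equation}
This is the pattern called iterative refinement in \cite{AKPS}. If each new anchor has an objective value at most $\delta$ above the right side of \eqref{eq:progress}, then induction gives
\begin{equation}\label{eq:rate}
F(v_m)-F^*\le(1-\theta)^m\,[F(v_0)-F^*]+\delta/\theta .
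\end{equation}
A surrogate may itself be minimized by an MM algorithm, and we nest a fixed number of such loops. When $F(z)-\sigma\|z\|_2^2$ is convex, the minimizer $z^*$ satisfies
\begin{equation}\label{eq:strong}
\sigma\|z-z^*\|_2^2\le F(z)-F^*
\end{equation}
for all feasible $z$, so accuracy in value gives accuracy in position.

\section{Background on Laplacians and Submodularity.}

We call a symmetric matrix $H$ a \emph{Laplacian} if its off-diagonal entries are nonpositive and its row sums are nonnegative. Taking a principal submatrix or adding a nonnegative diagonal matrix preserves this property. The quadratic form of a Laplacian is a weighted sum of squares,
\begin{equation}\label{eq:energy}
w^THw=\sum_{i<j}|H_{ij}|(w_i-w_j)^2+\sum_j(H\one)_j\,w_j^2 .
\end{equation}
A \emph{layer} of $w$ is a vector $(\chi(w_j))_j$, where $\chi$ is nondecreasing and $\chi(0)=0$. If $w$ is the sum of layers $w^l$, then
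\begin{equation}\label{eq:layers}
\sum_l(w^l)^THw^l\le w^THw .
\end{equation}
Indeed, each quantity squared in \eqref{eq:energy} splits into summands of one sign. This is the truncation device of Maz'ya \cite{Mazya}.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse \cite[Chapter 6]{BP}. For a Laplacian $H$ and $t>0$, the resolvent $R_t=t(H+tI)^{-1}$ is therefore nonnegative. Its row sums are at most $1$ because $(H+tI)\one\ge t\one$. Hence $\|R_tu\|_\infty\le\|u\|_\infty$.

Inequalities between vectors are read coordinatewise, and $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. A function is \emph{submodular} if
\[
F(y\vee z)+F(y\wedge z)\le F(y)+F(z).
\]
Functions of one coordinate are submodular. So is the product of a nondecreasing function of one coordinate and a nonincreasing function of another. So are sums of these, including $z^THz$. We use the following form of the comparison argument of Topkis \cite{Topkis}.

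\begin{proposition}\label{prop:compare}
Let $F$ be submodular, let $z^*$ minimize $F$ on a set $B$, and let $z^+$ be the unique minimizer of $F+P$ on a set $Y$. If $z^+\wedge z^*\in B$, $z^+\vee z^*\in Y$, and $P(z^+\vee z^*)\le P(z^+)$, then $z^+\ge z^*$.
\end{proposition}
\begin{proof}
Since $F(z^+\wedge z^*)\ge F(z^*)$, submodularity gives $F(z^+\vee z^*)\le F(z^+)$. Thus $z^+\vee z^*$ also minimizes $F+P$ on $Y$, and so it equals $z^+$.
\end{proof}

It remains to say how cost is measured. We use real arithmetic, with comparisons, exponentials, and logarithms at unit cost. Fix $N$ and a parameter $\Lambda\ge\max\{2,\log_2N\}$. Vectors have $n=O(N)$ entries, and matrices have $O(N)$ nonzero entries.
\begin{itemize}
\item A number is \emph{moderate} if its absolute value is at most $2^{O(\Lambda)}$. A vector or matrix is moderate if its entries are. A \emph{tolerance} is a number in $(0,1]$ with a moderate reciprocal.
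\item A \emph{solve} approximates $H^{-1}b$ to within a prescribed tolerance. Here $b$ is moderate, and $H$ is a moderate Laplacian with $H\succeq\sigma I$ for a known tolerance $\sigma$.
\item A task is \emph{easy} if a deterministic algorithm performs it with $\Lambda^{O(1)}$ solves and with further computation of work $N\Lambda^{O(1)}$ and depth $\Lambda^{O(1)}$.
\item A function $f(z)=\sum_jf_j(z_j)$ on a box with moderate corners is \emph{admissible} if the $f_j$ are convex with moderate values and Lipschitz constants, and the vector $(f_j(z_j))_j$ can be computed with work $O(N)$ and depth $O(\Lambda)$.
\end{itemize}
In each proposition below, the constants implicit in the conclusion depend only on those implicit in the hypotheses. We compose a fixed number of propositions, so the constants in the main theorem are absolute.

Spielman and Teng \cite{ST} showed that Laplacian systems can be solved in nearly linear time. We use the parallel solver of Peng and Spielman \cite{PS}. For a positive definite Laplacian with $m$ nonzero entries and condition number at most $\kappa$, it attains relative error $\delta$ in the $H$-norm with at least constant probability, using work $m\log^{O(1)}(m\kappa/\delta)$ and depth $\log^{O(1)}(m\kappa/\delta)$. An answer can be certified by its residual, so we may repeat the solver $O(\Lambda)$ times and keep a certified answer. Every easy task thus has a randomized algorithm with work $N\Lambda^{O(1)}$, depth $\Lambda^{O(1)}$, and failure probability at most $2^{-\Lambda}$.

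\section{An MM Algorithm for Boxes.}

It is convenient to add a separable term to the objective. This term will let us handle other constraint sets in Section 5.

\begin{theorem}\label{thm:main}
Let $1\le p<\infty$, $U\ge2$, and $0<\epsilon<1$, and put $\Lambda=p\log_2(NU/\epsilon)$. Suppose that the $C_i$ are nonempty axis-parallel boxes, that the weights and finite endpoints are at most $U$ in absolute value, and that $S\subset[-U,U]^d$ is a nonempty box. Let $\psi(x)=\sum_j\psi_j(x_j)$, where each $\psi_j$ is convex, can be evaluated in constant time, and has absolute value and Lipschitz constant at most $U$ on $S$. Then it is easy to find $x\in S$ with
\[
D(x)+\psi(x)\le\min_S\,(D+\psi)+\epsilon .
\]
In particular, such a point can be found with work $N\Lambda^{O(1)}$ and depth $\Lambda^{O(1)}$, with probability at least $1-2^{-\Lambda}$.
\end{theorem}

The algorithm consists of one reformulation followed by a chain of majorizations. We derive them here and analyze them in Section 6.

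\paragraph{Doubling the variables.}
Young's inequality states that
\begin{equation}\label{eq:young}
t\le J(t,\eta):=\frac{t^p}{p\,\eta^{p-1}}+\Bigl(1-\frac1p\Bigr)\eta
\qquad(t\ge0,\ \eta>0),
\end{equation}
with equality when $\eta=t$. For $p=2$ this is the square root majorization in \cite{CL}. We keep $\eta$ as a variable instead of fixing it at the current distance. The resulting function is convex. It is not submodular, because a coordinate can miss an interval on either side. We repair this with the doubling device that Hochbaum et al.~\cite{HMNT} use for two-variable inequalities. For $x,x'\in S$, let
\[
\tau_i(x,x')=\Bigl[\sum_j(x_j-b_{ij})_+^p+\sum_j(a_{ij}-x_j')_+^p\Bigr]^{1/p},
\]
omitting infinite endpoints. This function is convex, and $\tau_i(x,x)=d_p(x,C_i)$. Put
\[
n=2d+2k,\qquad \eta_0=\frac{\epsilon}{4kU},\qquad \eta_1=4dU,\qquad \sigma=\frac{\epsilon}{2n\eta_1^2}.
\]
For $x,x'\in S$ and $\zeta,\zeta'\in[\eta_0,\eta_1]^k$, write $z=(x,-x',\zeta,-\zeta')$ and define
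\begin{equation}\label{eq:lift}
\begin{split}
F(z)={}&\sum_i\gamma_i\bigl[J(\tau_i(x,x'),\zeta_i)+J(\tau_i(x',x),\zeta_i')\bigr]\\
&+\psi(x)+\psi(x')+\sigma\|z\|_2^2 .
\end{split}
\end{equation}
We will minimize $F$ and return $(x+x')/2$.

The signs in $z$ are chosen so that $F$ takes the form
\begin{equation}\label{eq:linked}
F(z)=f(z)+\sigma\|z\|_2^2+\sum_e c_e\,\frac{r_e(z)_+^p}{\eta_e(z)^{p-1}}
\end{equation}
on a box $B=[\underline z,\overline z]$, where
\[
r_e(z)=s_e(z_{j(e)}-\beta_e),\qquad \eta_e(z)=s_ez_{i(e)},\qquad s_e=\pm1,\qquad i(e)\ne j(e).
\]
The essential point is that $r_e$ and $\eta_e$ carry the same sign $s_e$. It is $+1$ for the terms containing $\zeta$ and $-1$ for those containing $\zeta'$. We call the terms of the last sum positive or negative \emph{links} according to this sign.

A \emph{linked program} is any problem of minimizing \eqref{eq:linked} on a box $B$ in which $f$ is admissible, there are $O(N)$ links, $0<c_e\le U$, and $|r_e|\le\eta_1$ and $\eta_0\le\eta_e\le\eta_1$ on $B$. Each link is convex, being the perspective of a convex function. Each is submodular, being a product of oppositely monotone factors. Since $(\eta_1/\eta_0)^p$ is moderate, so are the values and the Lipschitz constant of $F$.

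\paragraph{Approaching from one side.}
Set $\theta=1/(2p)$. Call a function \emph{narrow} on a box if it is nonnegative there and its minimum is at least $1-\theta$ times its maximum. We want every $r_e$ and $\eta_e$ to be narrow. Given an anchor $v\in B$ that lies above the minimizer, we restrict the search to
\[
B_v=[(1-\theta)v+\theta\underline z,\ v].
\]
Every nondecreasing affine function that is nonnegative on $B$ is narrow on $B_v$.

We also need to dispose of links for which $r_e$ changes sign. If $\eta_e$ is narrow on $B$ for every negative link, let $E_v$ be the set of negative links with $r_e(v)<0$. Otherwise let $E_v$ be empty. We freeze the denominators of the links in $E_v$ at their values at the anchor. This gives the surrogate
\begin{equation}\label{eq:oneside}
G=F+P,\qquad P(z)=\sum_{e\in E_v}c_e\,r_e(z)_+^p\bigl[\eta_e(v)^{1-p}-\eta_e(z)^{1-p}\bigr]
\end{equation}
on $B_v$. A frozen link depends on one coordinate and can be absorbed into $f$, so minimizing $G$ is again a linked program. We nest this construction four times, reversing the direction of approach each time. In the innermost programs all the remaining $r_e$ and $\eta_e$ are narrow.

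\paragraph{Majorizing the links by quadratics.}
For positive $r$, $\eta$, and $u$, Taylor's theorem applied to $t^p$ gives
\begin{equation}\label{eq:taylor}
\frac{r^p}{\eta^{p-1}}=u^p\eta+pu^{p-1}(r-u\eta)+\frac{p(p-1)\xi^{p-2}}{2\eta}\,(r-u\eta)^2
\end{equation}
for some $\xi$ between $u$ and $r/\eta$. For each link we take $u=r_e(v)/\eta_e(v)$ and replace the last coefficient by an upper bound. After a diagonal change of variables, the surrogate has the form $z^THz+f(z)$ with $H$ a Laplacian and $f$ admissible.

\paragraph{Majorizing the separable part by chords.}
Now let $F(z)=z^THz+f(z)$ on a box, and let $v$ be the anchor. Put
\[
\Delta_j(t)=f_j(v_j+t)-f_j(v_j)+2(Hv)_j\,t .
\]
For a step length $h$ of either sign, let $V_h$ be the set of $j$ for which $v_j+h$ lies in the $j$th side of the box. If $y\in[0,1]^n$ is supported on $V_h$, then convexity gives
\begin{equation}\label{eq:chord}
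F(v+hy)-F(v)\le q_h(y):=h^2\,y^THy+\sum_{j\in V_h}\Delta_j(h)\,y_j .
\end{equation}
We try geometrically spaced values of $h$ and keep the best step.

\paragraph{Replacing the cube by soft walls.}
We must next minimize a quadratic $q(y)=y^THy+\langle g,y\rangle$ over the unit cube. Again we approach from above. For a positive anchor $v$ and large parameters $\lambda$ and $T$, we minimize
\begin{equation}\label{eq:walls}
\begin{gathered}
G(y)=q(y)+\sum_j\omega(y_j/v_j),\\
\omega(t)=e^{-3\lambda/4}\Bigl[e^{\lambda(1-t)}+\frac1T\,e^{\lambda T(t-1)}\Bigr],
\end{gathered}
\end{equation}
over $\R^n$. The function $\omega$ is negligible on $[1/2,1]$ and enormous outside $(0,1+1/T)$. We minimize $G$ by Newton steps confined to small boxes centered at the current point.

\paragraph{Separating the variables by resolvents.}
For each Newton step it is enough to capture a fraction of the possible decrease of a quadratic $q$ over a centered box. Since $R_tHR_t\preceq tI$, we have
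\begin{equation}\label{eq:resolvent}
q(R_tu)\le t\|u\|_2^2+\langle R_tg,u\rangle .
\end{equation}
The right side is minimized over a centered cube by clipping the coordinates of $-R_tg/(2t)$, and $R_t$ maps that cube into itself. Thus two solves produce a feasible candidate. We try geometrically spaced values of $t$ and of the size of the cube, and keep the best candidate.

\section{Examples.}

The first two examples show the reach of Theorem~\ref{thm:main}. The last two show what would be involved in improving it.

\subsection{Boxes and a Ball.}

The theorem remains true for a constraint set $S=\{x\in X:\varphi(x)\le0\}$. Here $X\subset[-U,U]^d$ is a box, $\varphi$ satisfies the same hypotheses on $X$ as $\psi$, and $\varphi\le-1/U$ somewhere on $X$. This covers the cubes and ball of \cite{CL,MNS} in any dimension, as well as $\ell_1$ balls, axis-parallel ellipsoids, and boxes cut by a halfspace.

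To see this, let $\Phi=D+\psi$, and let $M=(NU)^{O(1)}$ bound $|\Phi|$ and $|\varphi|$ on $X$. The theorem supplies an $\epsilon/2$-minimizer $x(\mu)$ of $\Phi+\mu\varphi$ on $X$. If $x(0)\in S$, we are done. At $\bar\mu=U(2M+1)$, comparison with a point where $\varphi\le-1/U$ shows that $\varphi(x(\bar\mu))<0$. In $O(\Lambda)$ rounds, bisection finds $\mu<\mu'\le\mu+\epsilon/(2M)$ such that $x=x(\mu)$ and $x'=x(\mu')$ satisfy $\varphi(x)>0\ge\varphi(x')$. Choose $\alpha\in[0,1]$ with $\alpha\varphi(x)+(1-\alpha)\varphi(x')=0$. Then $\bar x=\alpha x+(1-\alpha)x'$ lies in $S$, and
\[
\Phi(\bar x)\le\min_S\Phi+\frac\epsilon2+(\mu'-\mu)\alpha\varphi(x)\le\min_S\Phi+\epsilon .
\]
If $\varphi$ is affine and also reaches $1/U$ on $X$, bisection on $[-\bar\mu,\bar\mu]$ handles the constraint $\varphi(x)=0$ in the same way. The unit simplex is an example.

\subsection{The Fermat-Weber Problem in $\ell_p$.}

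Take $k$ points $a_i$, not all equal, with unit weights and $S=\R^d$. Translate and scale them so that their mean is $0$ and $D(0)=1$. For every $x$,
\[
1\le D(x)+k\|x\|_p=D(x)+\Bigl\|\sum_i(x-a_i)\Bigr\|_p\le2D(x).
\]
All the points lie in $[-1,1]^d$, and clipping $x$ to this cube increases no distance. Theorem~\ref{thm:main} with $U=2$ therefore yields a $(1+\epsilon)$-approximate $\ell_p$ median with work $kd\,(p\log(kd/\epsilon))^{O(1)}$ and depth $(p\log(kd/\epsilon))^{O(1)}$, whatever the positions of the points.

A point with missing coordinates is a box with some sides equal to $\R$. Thus the theorem also applies to the sample version of the median for incomplete data in \cite{GGRS}. Its work is then nearly linear in the number of observed entries. Censored entries correspond to segments and half-lines.

\subsection{Laplacian Systems.}

Every solve reduces to a single instance of \eqref{eq:heron} with $p=2$. Computing $H^{-1}b$ means minimizing $x^THx-2\langle b,x\rangle$, and the minimizer lies in $[-M,M]^n$ for a moderate $M\ge1$. Append a coordinate $x_0$ and take $S=\{0\}\times[-M,M]^n$. By \eqref{eq:energy}, the quadratic form is a sum of terms $c(x_i-x_j)^2$ with $c>0$.

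For each such term, introduce the two targets $\{x:x_i=x_j=\pm L\}$, where $L\ge2M$. With $s=(x_i+x_j)/\sqrt2$ and $t=(x_i-x_j)/\sqrt2$, the distances from $x\in S$ to these targets add up to
\[
\sum_\pm\sqrt{(\sqrt2L\pm s)^2+t^2}=2\sqrt2L+\frac{(x_i-x_j)^2}{2\sqrt2L}+O\Bigl(\frac{M^3}{L^2}\Bigr).
\]
Give both targets the weight $2\sqrt2Lc$. For each $b_j\ne0$, add the target $\{x:x_j=M\operatorname{sign}b_j\}$ with weight $2|b_j|$. For a suitable moderate $L$, the function $D$ equals the given quadratic on $S$ up to a constant and any prescribed tolerance. By \eqref{eq:strong}, an accurate minimizer of $D$ approximates $H^{-1}b$. The Euclidean Heron problem for boxes and the solution of Laplacian systems therefore have the same work and depth, up to polylogarithmic factors.

\subsection{Bipartite Matching.}

Given a bipartite graph with $k$ vertices and $d$ edges, create a target for each vertex and a coordinate for each edge. One endpoint of edge $j$ requires $x_j=0$, and the other requires $x_j=1$. Let $S=[0,1]^d$. With unit weights and $p=\infty$, problem \eqref{eq:heron} is the fractional vertex cover problem, whose value is the size $\nu$ of a maximum matching. For finite $p$ the value lies between $\nu$ and $d^{1/p}\nu$, so it is within $1/4$ of $\nu$ when $p=4k\ln(d+1)$. Replacing $p$ by $\log p$ in Theorem~\ref{thm:main} would thus compute $\nu$ with nearly linear work and polylogarithmic depth.

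\section{Convergence Theory.}

We analyze the loops from the innermost to the outermost. For equal radii, a guarantee like the following one was obtained in \cite{CMTV} from a chain of vertex sparsifiers. Resolvents give it for any linear solver, and layers extend it to the unequal radii that we need.

\begin{proposition}\label{prop:box}
Let $q(y)=y^THy+\langle g,y\rangle$, where $g$ is moderate and $H$ is a moderate Laplacian with $H\succeq\sigma I$ for a tolerance $\sigma$. Let the positive radii $\rho_j$ and their reciprocals be moderate, and put $Y=\{y:|y_j|\le\rho_j\text{ for all }j\}$. There is a $K=O(\Lambda^2)$ such that, for any tolerance $\delta$, it is easy to find $y\in Y$ with
\[
q(y)\le\frac1K\min_Yq+\delta .
\]
\end{proposition}
\begin{proof}
Suppose first that all radii equal $\rho$ and that solves are exact. Let $t_l=2^l\sigma$, and choose $1\le L=O(\Lambda)$ with $H\preceq t_LI$. For $0\le l<L$, form the candidate described after \eqref{eq:resolvent} with $t=t_l$. Form one more by minimizing over $Y$ the majorant $t_L\|u\|_2^2+\langle g,u\rangle$ of $q(u)$. All these candidates lie in $Y$.

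Let $w$ minimize $q$ on $Y$. The identity $R_{2t}-R_t=R_t(I-R_{2t})$ gives
\[
w=R_{t_0}w+\sum_{l=0}^{L-1}R_{t_l}(I-R_{2t_l})w+(I-R_{t_L})w .
\]
Each of these $L+2$ pieces has the form $Qu$ with $\|u\|_\infty\le2\rho$. Here $Q$ is $R_{t_0}$, $R_{t_l}$, or $I$, and we associate with it the number $t=t_0$, $t_l$, or $t_L$, respectively. We claim that
\begin{equation}\label{eq:pieces}
\sum_{\text{pieces}}t\,\|u\|_2^2\le2\,w^THw .
\end{equation}
It suffices to check this on an eigenspace of $H$ with eigenvalue $\mu$. The first piece contributes the factor $t_0\le\mu$. The others contribute
\[
\frac{t_l\mu^2}{(\mu+2t_l)^2}\le\mu\Bigl(\frac{t_{l+1}}{\mu+t_{l+1}}-\frac{t_l}{\mu+t_l}\Bigr)
\quad\text{and}\quad
\frac{t_L\mu^2}{(\mu+t_L)^2}\le\mu\Bigl(1-\frac{t_L}{\mu+t_L}\Bigr),
\]
and these bounds telescope to at most $\mu$. This proves \eqref{eq:pieces}.

For each piece, evaluate the corresponding majorant $t\|\cdot\|_2^2+\langle Qg,\cdot\rangle$ at the point $u/2\in Y$. By \eqref{eq:pieces}, the values add up to at most $q(w)/2$. Hence the best candidate satisfies $q(y)\le q(w)/(2L+4)$.

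For unequal radii, let $\rho$ be the smallest one, and again let $w$ minimize $q$ on $Y$. Split $w$ into $L'=O(\Lambda)$ layers by cutting at the absolute values $\rho,2\rho,4\rho,\ldots$, up to the largest radius. The bottom layer has entries bounded by $h=\rho$, and the layer between $h$ and $2h$ has entries bounded by $h$. In either case the layer is supported on $\{j:\rho_j\ge h\}$. Thus each layer lies in a centered cube on a subset of the coordinates. This cube is contained in $Y$ and does not depend on $w$. By \eqref{eq:layers}, the value of $q$ at some layer is at most $q(w)/L'$. Applying the first case to each cube, with the corresponding principal submatrix of $H$, gives $K=L'(2L+4)$.

Finally, each candidate is formed from two solves and a clipping. Errors in the solves are therefore amplified by at most a moderate factor. Sufficiently accurate solves, followed by clipping to $Y$, change its value by at most $\delta$.
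\end{proof}

A centered box lets every coordinate move in both directions. The next result allows a constraint to be active at the origin.

\begin{proposition}\label{prop:cube}
Let $q(y)=y^THy+\langle g,y\rangle$, where $g$ is moderate and $H$ is a moderate Laplacian. For any tolerance $\delta$, it is easy to find $y\in[0,3]^n$ with $q(y)\le\min_{[0,1]^n}q+\delta$.
\end{proposition}
\begin{proof}
After adding $\delta I/(2n)$ to $H$ and halving $\delta$, we may assume that $H\succeq\sigma I$ for a tolerance $\sigma$. Let $y^*$ minimize $q$ on $[0,1]^n$. Choose a moderate $M\ge1$ such that $q\ge-M$ on $\R^n$, and such that on $[0,3]^n$ the function $q$ is at most $M$ and is $M$-Lipschitz in the maximum norm. Put
\[
T=\lceil\log_2(4M/\delta)\rceil,\qquad \delta_1=\frac{\delta}{20MT},
\]
and choose $\lambda=O(\Lambda)$ with $e^{\lambda/4}>\max\{(2M+1)T,\,2n/\delta_1\}$.

The function $\omega$ in \eqref{eq:walls} is positive and convex, and $\omega'(1)=0$. So it is nonincreasing on $(-\infty,1]$. It also satisfies $|\omega'''|\le\lambda T\omega''$ and
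\begin{equation}\label{eq:omega}
\omega\le\delta_1/n\ \text{ on }[1/2,1],\qquad
\omega>2M+1\ \text{ outside }(0,1+1/T).
\end{equation}
Fix an anchor $v\ge y^*$ in $[\delta_1,3]^n$, and let $y^+$ minimize the surrogate $G$ of \eqref{eq:walls}. Since $G(v)\le M+1$, the bounds \eqref{eq:omega} show that
\begin{equation}\label{eq:level}
G(y)\le G(v)\quad\Longrightarrow\quad 0<y_j<(1+1/T)v_j\ \text{ for all }j .
\end{equation}

We first show that $y^+$ is easy to approximate. Suppose that $G(y)\le G(v)$, and let $H_y$ be the Hessian of $G$ at $y$. It is a Laplacian, and $H_y\succeq2\sigma I$. Both $H_y$ and $\nabla G(y)$ are moderate, because each $\omega(y_j/v_j)$ is at most $2M+1$. On the box $|w_j|\le v_j/(\lambda T)$, the Hessian at $y+w$ lies between $H_y/3$ and $3H_y$. On that box, therefore,
\[
\langle\nabla G(y),w\rangle+\tfrac16w^TH_yw\le G(y+w)-G(y)\le s(w),
\]
where $s(w)=\langle\nabla G(y),w\rangle+\tfrac32w^TH_yw$. By \eqref{eq:level}, the box contains $w^*=(y^+-y)/(2\lambda T)$. The left inequality and the convexity of $G$ give
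\[
s(w^*/9)\le\frac{G(y+w^*)-G(y)}9\le-\frac{G(y)-G(y^+)}{18\lambda T}.
\]
Applying Proposition~\ref{prop:box} to $s$ thus closes a fraction $1/(18\lambda TK)$ of the gap, up to any tolerance. We start at $v$ and reject any step that increases $G$. By \eqref{eq:rate} and \eqref{eq:strong}, after $O(\Lambda^5)$ steps we have a positive vector $\tilde y$ with $\|\tilde y-y^+\|_\infty\le\delta_1$.

Take $v'=\tilde y+\delta_1\one$ as the next anchor. Then $v'\ge\delta_1\one$ and
\[
y^+\le v'\le y^++2\delta_1\one .
\]
Since $y^+$ is positive, $y^+\wedge y^*$ lies in $[0,1]^n$. Passing from $y^+$ to $y^+\vee y^*$ raises a coordinate only as far as $y_j^*\le v_j$, which does not increase its wall term. Proposition~\ref{prop:compare} now gives $y^+\ge y^*$, and hence $v'\ge y^*$.

Start from the anchor $\one$ and perform $T$ updates. By \eqref{eq:level} and induction, the entries of the $m$th anchor are at most
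\[
(1+1/T)^m(1+2m\delta_1)\le1.1\,e<3 .
\]
All the anchors therefore meet our assumptions. The midpoint $(v+y^*)/2$ lies between $v/2$ and $v$, so \eqref{eq:omega} yields
\[
q(v')\le G(y^+)+2M\delta_1\le G\Bigl(\frac{v+y^*}2\Bigr)+2M\delta_1\le\frac{q(v)+q(y^*)}2+3M\delta_1 .
\]
The value of $q$ at the last anchor thus exceeds $q(y^*)$ by at most $2M\,2^{-T}+6M\delta_1\le\delta$.
\end{proof}

A second use of layers passes from the cube to arbitrary separable functions.

\begin{theorem}\label{thm:sep}
Let $H$ be a moderate Laplacian, and let $f$ be admissible on a box $B$. It is easy to minimize $F(z)=z^THz+f(z)$ on $B$ to within any tolerance.
\end{theorem}
\begin{proof}
Let $\delta$ be a tolerance. The functions $\Delta_j$ in \eqref{eq:chord} have moderate Lipschitz constants, uniformly in the anchor $v$. Choose a tolerance $h_0$ such that $|\Delta_j(t)|\le\delta/n$ for all feasible $t$ with $|t|\le h_0$. Choose $1\le L=O(\Lambda)$ such that $2^Lh_0$ exceeds every side length of $B$. We use the $2L$ step lengths $h=\pm2^lh_0$ with $0\le l<L$.

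Let $z^*$ be a minimizer and put $w=z^*-v$. Let $w^0$ be $w$ clipped to $[-h_0,h_0]^n$, and set
\[
y^h_j=\min\{1,(w_j/h-1)_+\}.
\]
Then $w=w^0+\sum_hhy^h$ is a decomposition into layers, and $y^h$ is supported on $V_h$. When $y^h_j>0$, convexity and $\Delta_j(0)=0$ imply
\[
\Delta_j(h)\,y^h_j\le\Delta_j(h+hy^h_j)-\Delta_j(h).
\]
Summed over these $h$, the right sides telescope to $\Delta_j(w_j)-\Delta_j(w^0_j)$. Together with \eqref{eq:layers}, this gives
\[
\sum_hq_h(y^h)\le w^THw+\sum_j\Delta_j(w_j)+\delta=F^*-F(v)+\delta .
\]

Apply Proposition~\ref{prop:cube} with tolerance $\delta$ to each $q_h$, on the coordinates $V_h$. The best output $y$ satisfies $q_h(y)\le[F^*-F(v)]/(2L)+2\delta$. The vector $y/3$ lies in the unit cube, and $q_h(y/3)\le q_h(y)/3$. By \eqref{eq:chord}, the feasible point $v+hy/3$ satisfies
\[
F(v+hy/3)\le F(v)-\frac{F(v)-F^*}{6L}+\delta .
\]
For sufficiently small $\delta$, inequality \eqref{eq:rate} gives the required accuracy after $O(\Lambda^2)$ iterations.
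\end{proof}

The quadratic forms that come from links need not have nonnegative row sums. A diagonal scaling corrects this, as in Daitch and Spielman \cite{DS}. We find the scaling by the halving scheme of Ahmadinejad et al.~\cite{AJSS}.

\begin{proposition}\label{prop:scale}
Theorem~\ref{thm:sep} remains true when $H=A+\sigma I$, where $\sigma$ is a tolerance and $A$ is a moderate positive semidefinite matrix with nonpositive off-diagonal entries.
\end{proposition}
\begin{proof}
For moderate $t\ge\sigma$, write $A_t=A+tI$, and call $w$ a scaling for $t$ if $\|A_tw-\one\|_\infty\le1/2$. A scaling is nonnegative because $A_t^{-1}$ is. It follows that $(A_{jj}+t)w_j\ge1/2$, while $\|w\|_2\le2\sqrt n/t$. Hence $W=\operatorname{diag}(w)$ and $W^{-1}$ are moderate. The row sums of $WA_tW$ are $w_j(A_tw)_j>0$, so this matrix is a Laplacian. In particular, once a scaling is known, a linear system in $A_t$ costs one solve.

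For $t=2^l\sigma\ge2\|A\one\|_\infty$, the vector $\one/t$ is a scaling, and $l=O(\Lambda)$ suffices. Given a scaling for $2t$, we can iterate the map
\[
u\longmapsto A_{2t}^{-1}(\one+tu).
\]
It contracts Euclidean distances by a factor of at least $2$, and its fixed point is $A_t^{-1}\one$. Therefore $O(\Lambda)$ sufficiently accurate solves produce a scaling for $t$. After $l$ halvings we have a scaling for $\sigma$. Substitute $z=Wy$ and apply Theorem~\ref{thm:sep}.
\end{proof}

We return to linked programs, with $\Lambda$ as in Theorem~\ref{thm:main} and $\theta=1/(2p)$. Consider three conditions on a link, in this order:
\begin{enumerate}
\item $\eta_e$ is narrow on $B$;
\item $r_e$ is nonnegative on $B$;
\item $r_e$ is narrow on $B$.
\end{enumerate}
Each condition persists when $B$ shrinks. A program has \emph{type} $(\alpha,\beta)$ if its positive links satisfy the first $\alpha$ conditions and its negative links satisfy the first $\beta$. Every linked program has type $(0,0)$. We call a type easy if minimizing its programs to within any tolerance is easy.

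\begin{proposition}\label{prop:narrow}
Type $(3,3)$ is easy.
\end{proposition}
\begin{proof}
For a small tolerance $\delta$, discard the links with $\max_Br_e\le\delta$. This changes the objective by $O(NU\delta\,\eta_0^{1-p})$, which can be made smaller than any given tolerance. The remaining links have $r_e\ge\delta/2$ on $B$.

For such a link, $r_e/\eta_e$ ranges over an interval whose endpoints have ratio at most $(1-\theta)^{-2}$. Let $\kappa_e$ be the maximum of $p(p-1)\xi^{p-2}/(2\eta)$ over $\xi$ in this interval and $\eta$ in the range of $\eta_e$. The number $\kappa_e$ is moderate. For $p\ge2$ this follows from $\xi\le\eta_1/\eta_0$, and for $p<2$ it follows from $\xi\ge\delta/(2\eta_1)$. Bernoulli's inequality gives $(1-\theta)^p\ge1/2$, so the minimum of the same expression is at least
\[
(1-\theta)^{2|p-2|+1}\kappa_e\ge(1-\theta)^{3p}\kappa_e\ge\kappa_e/8 .
\]

Given an anchor $v$, put $u_e=r_e(v)/\eta_e(v)>0$. Let $F_v$ be $F$ with each link replaced by its tangent plane at $v$, and let
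\[
Q_v(z)=\sum_ec_e\kappa_e\bigl[(z_{j(e)}-v_{j(e)})-u_e(z_{i(e)}-v_{i(e)})\bigr]^2 .
\]
The bracket equals $\pm[r_e(z)-u_e\eta_e(z)]$. Thus \eqref{eq:taylor} gives
\[
F_v+\tfrac18Q_v\le F\le G:=F_v+Q_v\quad\text{on }B .
\]
Let $z^*$ minimize $F$. Since $F_v$ is convex and $F_v(v)=F(v)$,
\[
G\bigl(\tfrac78v+\tfrac18z^*\bigr)\le\tfrac78F(v)+\tfrac18F_v(z^*)+\tfrac1{64}Q_v(z^*)\le\tfrac78F(v)+\tfrac18F^* .
\]
The matrix of $Q_v$ is moderate and positive semidefinite, and its off-diagonal entries are nonpositive because $u_e>0$. Proposition~\ref{prop:scale} therefore minimizes $G$. By \eqref{eq:rate}, $O(\Lambda)$ such minimizations suffice.
\end{proof}

\begin{proposition}\label{prop:linked}
Type $(0,0)$ is easy.
\end{proposition}
\begin{proof}
We first show that any linked program reduces to $O(p\Lambda)$ minimizations of the surrogates \eqref{eq:oneside}. Let $z^*$ be its minimizer, let $v\in B$ satisfy $v\ge z^*$, and let $z^+$ minimize $G$ on $B_v$. Both minimizers are unique by strong convexity.

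For a negative link, $r_e$ and $\eta_e$ are nonincreasing in $z$, and $\eta_e(z)\ge\eta_e(v)$ on $B_v$. Hence $P$ is nonnegative and nonincreasing on $B_v$. Also $z^+\wedge z^*\in B$ and $z^+\vee z^*\in B_v$. It follows that $G\ge F$ and, by Proposition~\ref{prop:compare}, that $z^+\ge z^*$.

To verify \eqref{eq:progress}, evaluate $G$ at $z_\theta=(1-\theta)v+\theta z^*$, which lies in $B_v$. Convexity takes care of all terms except the frozen links. A frozen link vanishes at $v$ and satisfies $r_e(z_\theta)_+\le\theta\,r_e(z^*)_+$. Its denominator is narrow, so
\[
\eta_e(v)\ge(1-\theta)\eta_e(z^*)\ge\theta\,\eta_e(z^*).
\]
Consequently
\[
\frac{r_e(z_\theta)_+^p}{\eta_e(v)^{p-1}}\le\theta\,\frac{r_e(z^*)_+^p}{\eta_e(z^*)^{p-1}},
\]
and summing over all terms gives $G(z_\theta)\le(1-\theta)F(v)+\theta F^*$.

By \eqref{eq:strong}, a sufficiently accurate minimization of $G$ gives $\tilde z$ with $\|\tilde z-z^+\|_\infty\le\delta$, for any tolerance $\delta$. Take $v'=(\tilde z+\delta\one)\wedge v$ as the next anchor. Then $v'\in B$ and
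\[
z^*\le z^+\le v'\le z^++2\delta\one .
\]
So the new anchor lies above $z^*$ despite the error, and $F(v')$ exceeds $G(z^+)$ by at most a moderate multiple of $\delta$. Starting from $v=\overline z$, inequality \eqref{eq:rate} shows that $O(p\Lambda)$ iterations suffice.

It remains to identify the type of the surrogates. For a positive link, $\eta_e$ is narrow on $B_v$, and so is $r_e$ if it was nonnegative on $B$. If the negative links satisfy the first condition on $B$, then those that remain unfrozen have $r_e\ge r_e(v)\ge0$ on $B_v$. Finally, the substitution $z\mapsto-z$ exchanges positive and negative links. Writing $\to$ for passage to the surrogates and $\sim$ for this substitution, we obtain
\[
(0,0)\to(1,0)\sim(0,1)\to(1,2)\sim(2,1)\to(3,2)\sim(2,3)\to(3,3).
\]
Four nested loops thus reduce any linked program to $O(p^4\Lambda^4)$ programs of type $(3,3)$. Since $p\le\Lambda$, Proposition~\ref{prop:narrow} finishes the proof.
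\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi=D+\psi$, and let $x^*$ minimize $\Phi$ on $S$. In \eqref{eq:lift}, take $x=x'=x^*$ and
\[
\zeta_i=\zeta_i'=\max\{\eta_0,d_p(x^*,C_i)\}\in[\eta_0,\eta_1].
\]
Each value of $J$ then exceeds the corresponding distance by at most $\eta_0$. Hence
\[
F^*\le2\Phi(x^*)+2kU\eta_0+\sigma n\eta_1^2=2\Phi(x^*)+\epsilon .
\]
By Proposition~\ref{prop:linked}, it is easy to find a feasible $z=(x,-x',\zeta,-\zeta')$ with $F(z)\le F^*+\epsilon$. Put $\bar x=(x+x')/2\in S$. The pair $(\bar x,\bar x)$ is the midpoint of $(x,x')$ and $(x',x)$, so convexity gives
\[
2\,d_p(\bar x,C_i)\le\tau_i(x,x')+\tau_i(x',x).
\]
With \eqref{eq:young} and the convexity of $\psi$, this yields $2\Phi(\bar x)\le F(z)\le2\Phi(x^*)+2\epsilon$.
\end{proof}

\section{Conclusion}

For axis-parallel boxes and any fixed finite $p$, the generalized Heron problem costs no more than Laplacian least squares, up to polylogarithmic factors in both work and depth. The singularities at the targets do not prevent a linear rate, because a one-sided iterate can always move a fixed fraction of the way to the solution while staying in a region where the denominators barely change.

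The result is a complexity theorem, and we make no claim about practical speed. Multiplying the loop counts gives $O(p^4\Lambda^{16})$ solves, and it would be valuable to merge the loops into a short iteration. Some restriction on the targets is to be expected. With halfspaces in arbitrary orientations, deciding whether the minimum of $D$ is zero is the general linear feasibility problem.

\begin{thebibliography}{99}\small

\bibitem{AKPS} D. Adil, R. Kyng, R. Peng, and S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, \emph{Proc. SODA}, 2019.

\bibitem{AJSS} A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, Perron-Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, \emph{Proc. SODA}, 2019.

\bibitem{ALOW} Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson, Much faster algorithms for matrix scaling, \emph{Proc. FOCS}, 2017.

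\bibitem{BP} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.

\bibitem{CKLPPS} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, \emph{Proc. FOCS}, 2022.

\bibitem{CPW} L. Chen, R. Peng, and D. Wang, $\ell_2$-norm flow diffusion in near-linear time, \emph{Proc. FOCS}, 2021.

\bibitem{CL} E. C. Chi and K. Lange, A look at the generalized Heron problem through the lens of majorization-minimization, \emph{Amer. Math. Monthly} \textbf{121} (2014); arXiv:1203.0578.

\bibitem{CZL} E. C. Chi, H. Zhou, and K. Lange, Distance majorization and its applications, \emph{Math. Program.} \textbf{146} (2014).

\bibitem{CLMPS} M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford, Geometric median in nearly linear time, \emph{Proc. STOC}, 2016.

\bibitem{CMTV} M. B. Cohen, A. Madry, D. Tsipras, and A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, \emph{Proc. FOCS}, 2017.

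\bibitem{DS} S. I. Daitch and D. A. Spielman, Faster approximate lossy generalized flow via interior point algorithms, \emph{Proc. STOC}, 2008.

\bibitem{GGRS} P. Guillot, A. Godichon-Baggioni, S. Robin, and L. Sansonnet, Geometric median and missing data, arXiv:2612.26202, 2026.

\bibitem{HMNT} D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, \emph{Math. Program.} \textbf{62} (1993).

\bibitem{JKLS} S. Jiang, M. Kapralov, L. Li, and A. Sidford, Generalized flow in nearly-linear time on moderately dense graphs, arXiv:2510.17740, 2025.

\bibitem{Kuhn} H. W. Kuhn, A note on Fermat's problem, \emph{Math. Program.} \textbf{4} (1973).

\bibitem{LHY} K. Lange, D. R. Hunter, and I. Yang, Optimization transfer using surrogate objective functions, \emph{J. Comput. Graph. Statist.} \textbf{9} (2000).

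\bibitem{Mazya} V. G. Maz'ya, \emph{Sobolev Spaces}, Springer, 1985.

\bibitem{MNS} B. S. Mordukhovich, N. M. Nam, and J. Salinas, Solving a generalized Heron problem by means of convex analysis, \emph{Amer. Math. Monthly} \textbf{119} (2012).

\bibitem{Nesterov} Yu. Nesterov, Smooth minimization of non-smooth functions, \emph{Math. Program.} \textbf{103} (2005).

\bibitem{PS} R. Peng and D. A. Spielman, An efficient parallel solver for SDD linear systems, \emph{Proc. STOC}, 2014.

\bibitem{ST} D. A. Spielman and S.-H. Teng, Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems, \emph{Proc. STOC}, 2004.

\bibitem{Topkis} D. M. Topkis, Minimizing a submodular function on a lattice, \emph{Oper. Res.} \textbf{26} (1978).

\bibitem{TwoSparse} Two-sparse finite-sum optimization, preprint, arXiv:2612.06765, 2026.

\bibitem{Weiszfeld} E. Weiszfeld, Sur le point pour lequel la somme des distances de $n$ points donn\'es est minimum, \emph{T\^ohoku Math. J.} \textbf{43} (1937).

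\bibitem{XY1} G. Xue and Y. Ye, An efficient algorithm for minimizing a sum of Euclidean norms with applications, \emph{SIAM J. Optim.} \textbf{7} (1997).

\bibitem{XY2} G. Xue and Y. Ye, An efficient algorithm for minimizing a sum of $p$-norms, \emph{SIAM J. Optim.} \textbf{10} (2000).

\end{thebibliography}
\end{document}
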